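# Semi-Random Matrix Completion via Counterexamples and Greedy Matchings

Claude

*Autonomous unpublished manuscript*

## Abstract

Kelner, Li, Liu, Sidford, and Tian [KLLST24] proved that an incoherent low-rank matrix can be completed to high accuracy, in nearly-linear time, from noisy semi-random observations. We give a short, self-contained proof of their theorem. Our algorithm repeatedly guesses a row and looks for one observed entry that contradicts the guess, so a single union bound handles the observation model. Greedy matchings of these counterexamples drive matrix multiplicative weights to an estimate of a large submatrix, and one regression per row extends the estimate to the whole matrix. The argument also sharpens the conclusion: for a rank-$r$, $\mu$-incoherent target, the output has rank at most $r$ and the noise is amplified by only $O(\mu r)$.

## 1 Introduction

How much machinery does a fast algorithm need in order not to be harmed by extra data? In *semi-random matrix completion*, each entry of a rank-$r$ matrix is revealed independently with an unknown probability $p_{ij}\ge p$. This supplies at least as much information as uniform sampling at rate $p$. However, the observations no longer give an unbiased estimate of the matrix, and standard first-order methods can fail [CG18].

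Two nearly-linear time approaches to this problem are known.

- **Global reweighting.** Cheng and Ge [CG18] reweight the observations once and then run a non-convex method. Their bounds are polynomial in the condition number and the inverse accuracy.
- **Adaptive reweighting.** Kelner et al. [KLLST24] compute new weights at every step. They remove the condition number, depend polylogarithmically on the accuracy, and tolerate entrywise noise.

The second guarantee is much stronger, but its proof is long. It combines a drop-or-descend iteration, a Frank–Wolfe solver over a matching polytope, and a repair procedure with several stages. We therefore ask:

*Does high-accuracy semi-random matrix completion have a short proof from textbook tools?*

### 1.1 Our results

We give such a proof, for the following statement.

**Theorem 1** (informal, see Theorem 2). *Let $\mathbf M^\star\in\mathbb R^{d\times d}$ be symmetric, rank-$r$ and $\mu$-incoherent, and let $\mathbf N$ be symmetric with $\|\mathbf N\|_\infty\le\Delta$. Suppose the entries of $\mathbf M^\star+\mathbf N$ are revealed independently, each with probability at least $\mathrm{poly}(r,\mu,\log\frac d\epsilon)/d$. From the $m$ revealed entries, in time $m\cdot\mathrm{poly}(r,\mu,\log\frac d\epsilon)$, one can compute a rank-$r$ factorization of a matrix $\mathbf M$ that with high probability satisfies*
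$$\|\mathbf M-\mathbf M^\star\|_\infty\le 400\mu r\Delta+\epsilon\|\mathbf M^\star\|_\infty .$$

Here $\|\cdot\|_\infty$ is the largest magnitude of an entry. This implies the main theorem of [KLLST24], in which the output rank and the noise amplification are unspecified polynomials in $r,\mu,\log\frac d\epsilon$. Our polynomial in the sampling rate is explicit but large, and we make no claim of practicality.

### 1.2 Our techniques

We keep the outer plan of [KLLST23, KLLST24]: improve the estimate on a large submatrix, recover the rest by regression, and repeat. We replace both stages by algorithms that learn from counterexamples.

In the first stage, one greedy pass over the rows either produces an update direction or identifies a submatrix on which *every* row is accurate. This replaces short-flat decompositions, the reweighting program and its solver, the dropping routine, and the accounting for rank growth. Since the accurate rows are known, the second stage needs neither volumetric spanners nor column tests. Neither stage uses matrix concentration or sample splitting.

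Besides linear algebra, we use three standard results: the Golden–Thompson inequality, a chi-squared tail bound, and the volume bound for the ellipsoid method. We assume no result about matrix completion.

### 1.3 Related work

**Matrix completion.** Exact recovery under incoherence goes back to Candès and Recht [CR09]. Fast algorithms for uniform sampling include [KLLST23] and, more recently, [CLY26, Har26]. The closest work is [KLLST24], which contains the only earlier proof of its theorem that we know. Besides the outer plan, we borrow its signed lift and its observation that a bounded matrix weighted by a fractional matching has small operator norm. Our Lemma 1 is a standard consequence of incoherence, and versions of it appear there too.

**Learning from counterexamples.** Our queries are approximate equivalence queries in the sense of Angluin [Ang88]. We analyze them by the sample compression argument of [LW86, FW95], applied to one row at a time. Maass and Turán [MT94] used the ellipsoid method to learn from counterexamples. Matrix multiplicative weights is due to [TRW05, AK16], and the sketch in Lemma 2 follows [AK16]. The method was applied to online matrix prediction in [HKS12, HPP16], with one entry per update. We update on a whole matching, which makes the number of updates polylogarithmic in $d$.

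## 2 Technical overview

Suppose we hold a rank-$r$ matrix $\mathbf M$ with $\|\mathbf M-\mathbf M^\star\|_\infty\le\tau$, where $\tau$ is well above the noise level. It suffices to halve $\tau$. In this section, "few" means $\mathrm{poly}(r,\mu,\log\frac d\epsilon)$.

**Counterexamples.** We test a guess for row $i$ by looking for an observed entry far from it. Such a test has at most $d+1$ outcomes. If row $i$ is tested $K$ times, then once the other rows are fixed there are only about $d^K$ guesses we could ever make for it. By a union bound, any guess that passes is wrong in $O(K\log d/p)$ places. This is a tiny fraction of the row when there are few tests.

**Matchings as update directions.** We scan the rows, and on finding a counterexample $(i,j)$ we set both indices aside. The signs of the errors form a matching matrix, which has operator norm at most $1$. A large matching is well correlated with the current error. Since $\mathbf M^\star-\mathbf M$ has trace norm $O(\sqrt r\,d\tau)$, a regret bound shows that large matchings occur for only a few rounds. When the matching is small, almost all rows survive, and every survivor has passed a test.

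**Extending by regression.** By incoherence, every row of $\mathbf M^\star$ is a combination of the surviving rows with a short coefficient vector. We learn such a vector $a_i$ for each row from further counterexamples. The new estimate of entry $(i,j)$ is $a_i^\top\mathbf B_ra_j$, where $\mathbf B_r$ is the rank-$r$ truncation of the estimated submatrix. Multiplying by short vectors on both sides turns an operator norm bound into an entrywise bound.

## 3 Preliminaries

We write $\mathbb S^{d\times d}$ for the symmetric matrices, $\mathrm{nnz}$ for the number of nonzero entries, and $\|\cdot\|_{\rm op},\|\cdot\|_{\rm F},\|\cdot\|_{\rm tr}$ for the operator, Frobenius and trace norms. Subscripts denote restrictions, so $\mathbf M_{:S}$ consists of the columns in $S$. A rank-$n$ factorization is a product of two factors with inner dimension at most $n$.

Runtimes count real arithmetic operations, square roots and Gaussian samples. As in [KLLST24], diagonalizing an $n\times n$ matrix is charged $\mathrm{poly}(n)$ time (see also Remark 2).

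**Definition 1** (Incoherence). A rank-$r$ matrix in $\mathbb S^{d\times d}$ with column span $V$ is *$\mu$-incoherent* if the orthogonal projection $\boldsymbol\Pi_V$ satisfies $\|\boldsymbol\Pi_Ve_i\|_2^2\le\mu r/d$ for every $i$.

**Definition 2** (Semi-random observations). Fix $\widehat{\mathbf M}=\mathbf M^\star+\mathbf N$. In the *$p$-semi-random model*, each entry $\widehat{\mathbf M}_{ij}$ is revealed independently with an unknown probability $p_{ij}\ge p$. Let $\Omega_i$ be the set of revealed positions in row $i$, and let $m=\sum_i|\Omega_i|$.

The only property of this model we use is that, for every $i$ and every fixed $F\subseteq[d]$,
$$\Pr\big[\Omega_i\cap F=\emptyset\ \big|\ (\Omega_{i'})_{i'\ne i}\big]\le e^{-p|F|}.\tag{1}$$

**Remark 1.** Suppose instead that disjoint groups of at most $g$ positions are revealed independently, each with probability at least $p$. Keep each revealed position independently with probability $1/g$. Given which other positions are kept, a position is kept with probability at least $\frac pg(1-\frac1g)^{g-1}\ge\frac p{3g}$. Hence (1) holds at rate $\frac p{3g}$. This covers the convention that $(i,j)$ and $(j,i)$ are revealed together. It also covers the repeated entries created by the reduction from rectangular to symmetric matrices in [KLLST24, Appendix A].

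Throughout, $\mathbf M^\star$ and $\mathbf N$ are as in Theorem 1, $V$ is the column span of $\mathbf M^\star$, and $r,\mu,\Delta$ are known. We may assume $1\le r\le\mu r\le d$. Set
$$\nu:=\mu r,\qquad \rho:=\sqrt{\nu/d},\qquad \eta:=\frac1{9600\,\nu^2\sqrt{2r}},\qquad s:=\eta^2d .$$

**Standard tools.** For symmetric $\mathbf Y$, define
$$\mathcal W(\mathbf Y):=\frac{\exp\mathbf Y}{\operatorname{Tr}\exp\mathbf Y},\qquad \mathrm{slift}(\mathbf Y):=\begin{pmatrix}\mathbf Y&\mathbf 0\\ \mathbf 0&-\mathbf Y\end{pmatrix}.$$
The largest eigenvalue of $\mathrm{slift}(\mathbf Y)$ equals $\|\mathbf Y\|_{\rm op}$.

**Fact 1** (Matrix multiplicative weights [AK16]). *Let $\mathbf H_1,\dots,\mathbf H_T\in\mathbb S^{n\times n}$ have operator norm at most $1$, and let $\mathbf W_t=\mathcal W(\eta\sum_{u<t}\mathbf H_u)$. Then*
$$\lambda_{\max}\Big(\sum_t\mathbf H_t\Big)\le\sum_t\langle\mathbf H_t,\mathbf W_t\rangle+\eta T+\frac{\log n}\eta .$$

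*Proof.* Let $\phi_t=\operatorname{Tr}\exp(\eta\sum_{u<t}\mathbf H_u)$. The Golden–Thompson inequality $\operatorname{Tr}e^{\mathbf A+\mathbf B}\le\operatorname{Tr}(e^{\mathbf A}e^{\mathbf B})$ for symmetric matrices, together with $e^x\le1+x+x^2$ on $[-1,1]$, gives $\phi_{t+1}\le\phi_t\exp(\eta\langle\mathbf H_t,\mathbf W_t\rangle+\eta^2)$. Finally, $\phi_1=n$ and $\log\phi_{T+1}\ge\eta\lambda_{\max}(\sum_t\mathbf H_t)$. ∎

**Fact 2** (Chi-squared tails [Wai19, Chapter 2]). *If $\boldsymbol\Phi\in\mathbb R^{n\times k}$ has independent $\mathcal N(0,1/k)$ entries, $v\in\mathbb R^n$ is fixed, and $\xi\in(0,1)$, then $\|\boldsymbol\Phi^\top v\|_2^2\in(1\pm\xi)\|v\|_2^2$ with probability at least $1-2e^{-k\xi^2/8}$.*

**Fact 3** (Ellipsoid method [GLS88, Chapter 3]). *Let $\mathcal K\subseteq\mathbb R^n$ lie in the ball of radius $\rho_1$ about the origin and contain a ball of radius $\rho_0>0$. Call $g$ a cut at $c$ if $\langle g,c'-c\rangle>0$ for all $c'\in\mathcal K$. Given only $n$ and $\rho_1$, the ellipsoid method proposes a point, receives a cut at that point, and repeats, in $O(n^2)$ time per step. It can receive at most $2n(n+1)\log(\rho_1/\rho_0)$ cuts.*

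## 4 Outline of proof of Theorem 1

The proof has three components, which we state here and combine in Appendix E. The first concerns how the algorithm reads its data.

**Definition 3** (Queries). Let $i\in[d]$, $S\subseteq[d]$, $y\in\mathbb R^S$ and $\theta\ge\Delta$. The query $\mathsf{Check}(i,S,y,\theta)$ to row $i$ finds the first $j\in\Omega_i\cap S$ with $|\widehat{\mathbf M}_{ij}-y_j|>2\theta$. It returns $(j,\sigma)$, where $\sigma=\mathrm{sign}(\widehat{\mathbf M}_{ij}-y_j)$. If there is no such $j$, the query *passes*. A query is *misleading* if it passes although $|\mathbf M^\star_{ij}-y_j|>3\theta$ for more than $s$ indices $j\in S$.

Since $\theta\ge\Delta$, a returned pair always satisfies
$$\sigma(\mathbf M^\star_{ij}-y_j)>\theta.\tag{2}$$
We always supply $y$ implicitly through a low-rank factorization. For rank $n$, a query takes $O(n(1+|\Omega_i|))$ time.

**Proposition 1.** *Let $b$ be the largest magnitude of a revealed entry, or $0$ if there is none. Consider a randomized algorithm that depends on the observations only through $b$ and the answers to its queries, and let $K\in\mathbb N$. With probability at least $1-(d+1)^{K+3}e^{-ps}$, we have $m\ge d$ and none of the first $K$ queries to any row is misleading.*

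The second component gains accuracy on a large submatrix, in the following sense.

**Definition 4** (Partial completion). A pair $(S,\mathbf B)$ is a *$\beta$-partial completion* if $S\subseteq[d]$ omits at most $\frac d{4\nu}$ indices, $\mathbf B$ is a symmetric matrix indexed by $S$, and every row of $\mathbf B-\mathbf M^\star_{S\times S}$ has $\ell_2$ norm at most $\beta\sqrt d$.

**Proposition 2.** *Let $\mathbf M\in\mathbb S^{d\times d}$ be given as a rank-$r$ factorization, with $\|\mathbf M-\mathbf M^\star\|_\infty\le\tau$ and $\tau>400\nu\Delta$. Let $\delta\in(0,1)$. Algorithm 1 queries each row at most $T:=\lceil\eta^{-2}\log 2d\rceil$ times and takes $(m+d)\,\mathrm{poly}(\nu,\log\frac{2d}\delta)$ time. With probability at least $1-\delta$ over its own randomness, either it makes a misleading query, or it returns a $\frac\tau{100\nu}$-partial completion as a factorization of rank $O(\eta^{-2}\log\frac{2d}\delta)$.*

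The third component restores the missing indices, the rank bound and the entrywise guarantee.

**Proposition 3.** *Let $(S,\mathbf B)$ be a $\beta$-partial completion given as a rank-$n$ factorization, with $\beta>\Delta$. Let $\Gamma:=1+\|\mathbf M^\star\|_\infty/\beta$. Algorithm 2 queries each row $O(n^2\log(2\Gamma d))$ times, takes $(m+d)\,\mathrm{poly}(n)\log(2\Gamma d)$ time, and returns a rank-$r$ factorization of some $\mathbf M'\in\mathbb S^{d\times d}$. If none of its queries is misleading, then $\|\mathbf M'-\mathbf M^\star\|_\infty\le44\nu\beta$.*

Together, Propositions 2 and 3 reduce the error from $\tau$ to $0.44\tau$.

## A Additional preliminaries

We first record that a vector in $V$ is controlled by any large set of its coordinates.

**Lemma 1.** *Let $A\subseteq[d]$ omit at most $\frac d{2\nu}$ indices.*

1. *Every $y\in V$ satisfies $\|y\|_\infty\le\rho\|y\|_2$ and $\|y\|_2\le\frac32\|y_A\|_2$.*
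2. *For each $i\in[d]$ there is $a\in\mathbb R^A$ with $\|a\|_2\le\frac32\rho$ and $\mathbf M^\star_{:A}a=\mathbf M^\star_{:i}$.*

*Proof.* We have $|y_i|=|\langle\boldsymbol\Pi_Ve_i,y\rangle|\le\rho\|y\|_2$. The omitted coordinates therefore carry at most half of $\|y\|_2^2$, which proves Item 1. It follows that $y_A\mapsto y_i$ is a well-defined linear functional on $\{y_A:y\in V\}$, of norm at most $\frac32\rho$. Let $a$ represent it, and apply it to the rows of $\mathbf M^\star$, which lie in $V$. ∎

Next we approximate the matrices in Fact 1 by low-rank ones.

**Lemma 2.** *Given $\mathbf Y\in\mathbb S^{n\times n}$, $\lambda\ge\|\mathbf Y\|_{\rm op}$ and $\delta\in(0,1)$, we can compute $\mathbf Z\in\mathbb R^{n\times k}$ with $\|\mathbf Z\|_{\rm F}=1$ and $k=O(\eta^{-2}\log\frac{2n}\delta)$, in time $O((n+\mathrm{nnz}(\mathbf Y))\,k\,(\lambda+\log\frac1\eta))$. With probability at least $1-\delta$, the matrix $\mathbf W=\mathcal W(\mathbf Y)$ satisfies*
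$$\big|[\mathbf Z\mathbf Z^\top-\mathbf W]_{ij}\big|\le\tfrac\eta2(\mathbf W_{ii}+\mathbf W_{jj})\quad\text{for all }i,j.\tag{3}$$

*Proof.* On $[-\lambda,\lambda]$, the degree-$q$ Taylor polynomial $h$ of $e^{x/2}$ has relative error at most $e^{\lambda/2}(\lambda/2)^{q+1}/(q+1)!$. So for some $q=O(\lambda+\log\frac1\eta)$, we have $h(x)^2\in e^{\pm\eta/8}e^x$ on this interval. With $\boldsymbol\Phi$ as in Fact 2, compute $\widetilde{\mathbf Z}=h(\mathbf Y)\boldsymbol\Phi$ by Horner's rule and return $\mathbf Z=\widetilde{\mathbf Z}/\|\widetilde{\mathbf Z}\|_{\rm F}$.

Apply Fact 2 to $h(\mathbf Y)v$ for each of the at most $2n^2$ vectors $v=e_i\pm e_j$. With probability at least $1-\delta$, all of them satisfy
$$\|\widetilde{\mathbf Z}^\top v\|_2^2\in e^{\pm\eta/4}\,v^\top e^{\mathbf Y}v.$$
Summing over $v=2e_i$ gives $\|\widetilde{\mathbf Z}\|_{\rm F}^2\in e^{\pm\eta/4}\operatorname{Tr}e^{\mathbf Y}$. Hence $|v^\top(\mathbf Z\mathbf Z^\top-\mathbf W)v|\le\eta\,v^\top\mathbf Wv$ for all these $v$. Taking the difference of the quadratic forms at $e_i+e_j$ and $e_i-e_j$ gives (3). ∎

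## B Counterexamples from semi-random observations

*Proof of Proposition 1.* Fix a row $i$. Condition on the algorithm's randomness and on $(\Omega_{i'})_{i'\ne i}$. The execution is now determined by $b$ and by the answers to queries to row $i$.

Because $\widehat{\mathbf M}$ is fixed, $b$ has at most $d^2+1$ possible values. Each query has at most $d+1$ possible answers, since $j$ determines $\sigma$. So the first $K$ queries to row $i$ belong to a list of fewer than $(d+1)^{K+2}$ queries, and this list does not depend on $\Omega_i$.

For each listed query let $F=\{j\in S:|\mathbf M^\star_{ij}-y_j|>3\theta\}$. Every $j\in F$ has $|\widehat{\mathbf M}_{ij}-y_j|>2\theta$. Thus the query can be misleading only if $|F|>s$ and $\Omega_i\cap F=\emptyset$. By (1), this has probability at most $e^{-ps}$, as does the event $\Omega_i=\emptyset$. A union bound over these events and the $d$ rows completes the proof. ∎

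## C Partial completion via greedy matchings

The following algorithm learns the difference $\mathbf M^\star-\mathbf M$, using one matching of counterexamples in each round.

**Algorithm 1:** $\mathsf{Fit}(\mathbf M,\tau,\delta)$

Set $\theta\leftarrow\frac\tau{400\nu}$, $\gamma\leftarrow\frac1{8\nu}$ and $R\leftarrow\sqrt{2r}\,d\tau$. Run the following steps for $t=1,\dots,T$, and abort if no round returns.

1. Apply Lemma 2 to $\mathbf Y_t=\eta\sum_{u<t}\mathrm{slift}(\mathbf G_u)$, with $\lambda=\eta T$ and failure probability $\delta/T$. Call the result $\mathbf Z_t$, and call its top and bottom $d$ rows $\mathbf Z_+$ and $\mathbf Z_-$.
2. Set $\mathbf X_t\leftarrow R(\mathbf Z_+\mathbf Z_+^\top-\mathbf Z_-\mathbf Z_-^\top)$, kept in factored form, and $\mathbf G_t\leftarrow\mathbf 0$.
3. Set $S\leftarrow\{i\in[d]:\|[\mathbf Z_+]_{i:}\|_2^2+\|[\mathbf Z_-]_{i:}\|_2^2\le\frac1{\gamma d}\}$.
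4. For $i=1,\dots,d$: if $i$ is still in $S$, call $\mathsf{Check}(i,S,[\mathbf M+\mathbf X_t]_{i,S},\theta)$. If it returns $(j,\sigma)$, set $[\mathbf G_t]_{ij},[\mathbf G_t]_{ji}\leftarrow\sigma$ and $S\leftarrow S\setminus\{i,j\}$. (Possibly $j=i$.)
5. If $\mathrm{nnz}(\mathbf G_t)\le\gamma d$, return $S$ and $\mathbf B=[\mathbf M+\mathbf X_t]_{S\times S}$.

*Proof of Proposition 2.* Our parameters satisfy
$$\gamma\theta d=3\eta R.\tag{4}$$
The symmetric matrix $\mathbf G_t$ has a single entry $\pm1$ in each row removed in Step 4, and is zero elsewhere. Hence $\|\mathbf G_t\|_{\rm op}\le1$, $\|\mathbf Y_t\|_{\rm op}\le\eta T$ and $\mathrm{nnz}(\mathbf Y_t)\le2dT$. Each round queries each row at most once, and the bounds on time and rank follow from Lemma 2. With probability at least $1-\delta$, every sketch satisfies (3), which we now assume.

*Some round returns.* Suppose not, and let $\mathbf D=\mathbf M^\star-\mathbf M$. By (2), symmetry and (4), every round has
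$$\langle\mathbf G_t,\mathbf D-\mathbf X_t\rangle\ge\theta\,\mathrm{nnz}(\mathbf G_t)>3\eta R.\tag{5}$$

Let $\mathbf H_t=\mathrm{slift}(\mathbf G_t)$ and $\mathbf W_t=\mathcal W(\mathbf Y_t)$. The support of $\mathbf H_t$ meets each row and column at most once, and $\operatorname{Tr}\mathbf W_t=1$. Summing (3) over this support gives
$$\langle\mathbf H_t,\mathbf W_t\rangle\le\langle\mathbf H_t,\mathbf Z_t\mathbf Z_t^\top\rangle+\eta=\tfrac1R\langle\mathbf G_t,\mathbf X_t\rangle+\eta .$$
Since $\mathbf D$ has rank at most $2r$, we have $\|\mathbf D\|_{\rm tr}\le\sqrt{2r}\|\mathbf D\|_{\rm F}\le R$. Fact 1 and the choice of $T$ now yield
$$\sum_t\langle\mathbf G_t,\mathbf D\rangle\le R\,\Big\|\sum_t\mathbf G_t\Big\|_{\rm op}\le R\Big(\sum_t\langle\mathbf H_t,\mathbf W_t\rangle+2\eta T\Big)\le\sum_t\langle\mathbf G_t,\mathbf X_t\rangle+3\eta RT .$$
This contradicts (5).

*The output is a partial completion.* Consider the round that returns, and assume no query is misleading. Step 3 omits at most $\gamma d$ indices because $\|\mathbf Z_t\|_{\rm F}=1$. Step 4 removes at most $\gamma d$ more. So $S$ omits at most $\frac d{4\nu}$ indices.

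For $i,j\in S$, Cauchy–Schwarz and Step 3 give $|[\mathbf X_t]_{ij}|\le\frac R{\gamma d}$. Also $|\mathbf D_{ij}|\le\tau\le\frac R{\gamma d}$. By (4), every entry of $\mathbf B-\mathbf M^\star_{S\times S}$ therefore has magnitude at most $\theta/\eta$.

Each $i\in S$ passed its query, which was made on a superset of the final $S$. So at most $s$ entries in row $i$ of $\mathbf B-\mathbf M^\star_{S\times S}$ exceed $3\theta$ in magnitude. The squared norm of this row is at most
$$9\theta^2d+s\,\frac{\theta^2}{\eta^2}=10\theta^2d\le\Big(\frac\tau{100\nu}\Big)^2d.\qquad∎$$

## D Postprocessing

We now express each row of the target in terms of the partial completion. We may assume $1\le n\le|S|$.

**Algorithm 2:** $\mathsf{Extend}(S,\mathbf B,\beta)$

1. Set $\omega\leftarrow2\sqrt\nu\beta$. Write $\mathbf B=\mathbf U\boldsymbol\Lambda\mathbf U^\top$, where $\mathbf U\in\mathbb R^{S\times n}$ has orthonormal columns and $\boldsymbol\Lambda$ is diagonal. Let $\boldsymbol\Lambda_r$ keep only the $r$ entries of $\boldsymbol\Lambda$ of largest magnitude.
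2. For each $i\in[d]$, run the ellipsoid method in $\mathbb R^n$ with initial radius $2\rho$. Answer a proposal $c$ as follows.
   - If $\|c\|_2>2\rho$, answer $-c$.
   - Otherwise call $\mathsf{Check}(i,S,\mathbf U\boldsymbol\Lambda c,\omega)$. If it returns $(j,\sigma)$, answer $\sigma\boldsymbol\Lambda\mathbf U^\top e_j$.
   - If the query passes, set $c_i\leftarrow c$ and move to the next row.
3. Return $\mathbf M'=\mathbf C\boldsymbol\Lambda_r\mathbf C^\top$ in factored form, where $\mathbf C$ has rows $c_i^\top$.

*Proof of Proposition 3.* Let $\mathbf E=\mathbf B-\mathbf M^\star_{S\times S}$. The bound on its rows gives
$$\|\mathbf E\|_{\rm op}\le\beta d,\qquad\|\mathbf Ea\|_\infty\le\beta\sqrt d\,\|a\|_2=\frac\omega{2\rho}\|a\|_2\quad\text{for all }a\in\mathbb R^S.\tag{6}$$

*Each regression terminates.* Fix $i$ and consider
$$\mathcal K=\big\{c\in\mathbb R^n:\ \|c\|_2\le2\rho,\ \ \|\mathbf U\boldsymbol\Lambda c-\mathbf M^\star_{S,i}\|_\infty\le\omega\big\}.$$
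Both kinds of answer in Step 2 are cuts for $\mathcal K$: the first by Cauchy–Schwarz and the second by (2).

Take $a$ from Lemma 1 with $A=S$, and put $c^\star=\mathbf U^\top a$. Then $\|c^\star\|_2\le\frac32\rho$. Moreover $\mathbf U\boldsymbol\Lambda c^\star-\mathbf M^\star_{S,i}=\mathbf Ea$, whose $\ell_\infty$ norm is at most $\frac34\omega$ by (6). Since $\|\mathbf B\|_{\rm op}\le\Gamma\beta d$, moving $c^\star$ by at most $\rho_0:=\rho/(2\Gamma\sqrt d)\le\rho/2$ changes $\mathbf U\boldsymbol\Lambda c^\star$ by at most $\omega/4$. So $\mathcal K$ contains a ball of radius $\rho_0$.

By Fact 3, a query passes within $O(n^2\log(2\Gamma d))$ steps. Step 1 takes $d\cdot\mathrm{poly}(n)$ time, so the query and time bounds follow.

*The output is accurate.* Assume no query is misleading. Define
$$a_i:=\mathbf Uc_i,\qquad f_i:=\mathbf M^\star_{:S}a_i-\mathbf M^\star_{:i}\in V.$$
Then $\|a_i\|_2\le2\rho$ and $[f_i]_S=(\mathbf U\boldsymbol\Lambda c_i-\mathbf M^\star_{S,i})-\mathbf Ea_i$. By the passed query and (6), $|[f_i]_j|\le4\omega$ for all but $\frac d{4\nu}+s\le\frac d{2\nu}$ indices $j\in[d]$. Lemma 1 gives $\|f_i\|_2\le6\omega\sqrt d$, and so
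$$\|f_i\|_\infty\le\rho\|f_i\|_2\le12\nu\beta.\tag{7}$$

Let $\mathbf B_r=\mathbf U\boldsymbol\Lambda_r\mathbf U^\top$, so that $\mathbf M'_{ij}=a_i^\top\mathbf B_ra_j$. The matrix $\mathbf B_r$ is a best rank-$r$ approximation of $\mathbf B$ in operator norm, and $\mathbf M^\star_{S\times S}$ has rank at most $r$. Hence $\|\mathbf B_r-\mathbf M^\star_{S\times S}\|_{\rm op}\le2\|\mathbf E\|_{\rm op}\le2\beta d$. Using the definition of $f_j$ and then that of $f_i$,
$$a_i^\top\mathbf M^\star_{S\times S}a_j=\big\langle a_i,\ \mathbf M^\star_{S,j}+[f_j]_S\big\rangle=\mathbf M^\star_{ij}+[f_i]_j+\langle a_i,[f_j]_S\rangle .$$
Combining these facts with (7),
$$|\mathbf M'_{ij}-\mathbf M^\star_{ij}|\le(2\rho)^2\cdot2\beta d+\|f_i\|_\infty+2\rho\|f_j\|_2\le(8+12+24)\nu\beta.\qquad∎$$

**Remark 2.** Exact diagonalization is inessential. The proof works for any symmetric $\boldsymbol\Lambda$ with $\mathbf B=\mathbf U\boldsymbol\Lambda\mathbf U^\top$, so $\mathbf U$ may come from Gram–Schmidt. If the rank-$r$ approximation $\boldsymbol\Lambda_r$ is suboptimal by $\beta d$ in operator norm, then $44$ becomes $48$, which still halves the error.

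## E Semi-random matrix completion

It remains to choose the initial scale and iterate.

**Algorithm 3:** $\mathsf{Complete}(\epsilon,\delta)$

1. With $b$ as in Proposition 1, set $\mathbf M\leftarrow\mathbf 0$, $\tau\leftarrow5\sqrt\nu(b+\Delta)$ and $J\leftarrow\lceil\log_2(5\sqrt\nu/\epsilon)\rceil$.
2. Call $\mathsf{Check}(i,[d],0,b+\Delta)$ for each $i$. These queries always pass and serve only the analysis.
3. For $\ell=1,\dots,J$, as long as $\tau>400\nu\Delta$:
   - $(S,\mathbf B)\leftarrow\mathsf{Fit}(\mathbf M,\tau,2^{-\ell-1}\delta)$;
   - $\mathbf M\leftarrow\mathsf{Extend}(S,\mathbf B,\frac\tau{100\nu})$;
   - $\tau\leftarrow\tau/2$.
4. Return $\mathbf M$.

**Theorem 2.** *There is a universal constant $C_0$ such that the following holds. Let $\mathbf M^\star\in\mathbb S^{d\times d}$ be rank-$r$ and $\mu$-incoherent, let $\mathbf N\in\mathbb S^{d\times d}$ satisfy $\|\mathbf N\|_\infty\le\Delta$, and let $\epsilon,\delta\in(0,1)$. Put $L=\log\frac{2d}{\epsilon\delta}$. Suppose $\mathbf M^\star+\mathbf N$ is observed once in the $p$-semi-random model, with*
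$$p\ge\frac{C_0\,\mu^{12}r^{15}L^5}d .$$
*Then with probability at least $1-\delta$, Algorithm 3 runs in time $m\cdot\mathrm{poly}(r,\mu,L)$ and returns a rank-$r$ factorization of $\mathbf M\in\mathbb S^{d\times d}$ with*
$$\|\mathbf M-\mathbf M^\star\|_\infty\le400\mu r\Delta+\epsilon\|\mathbf M^\star\|_\infty .$$

*Proof.* Let $K=\lceil C_1\eta^{-4}L^4\rceil$ for a large constant $C_1$. We have $s=\eta^2d$ and $\eta^{-6}=O(\mu^{12}r^{15})$. So for large enough $C_0$, the event in Proposition 1 fails with probability at most $\delta/2$. The failure probabilities given to $\mathsf{Fit}$ sum to at most $\delta/2$. Assume that none of these failures occurs.

We show by induction that after $\ell$ iterations, $\mathbf M$ is symmetric of rank at most $r$, $\|\mathbf M-\mathbf M^\star\|_\infty\le\tau$, and each row has been queried at most $1+\ell(K-1)/J$ times.

*Initialization.* The queries in Step 2 pass and are not misleading. So each row of $\mathbf M^\star$ has at most $s$ entries of magnitude above $3(b+\Delta)$. Lemma 1 gives $\|\mathbf M^\star\|_\infty\le\frac92\sqrt\nu(b+\Delta)\le\tau$.

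*One iteration.* Since $J=O(L)$, an iteration may use $\Omega(C_1\eta^{-4}L^3)$ queries per row. The call to $\mathsf{Fit}$ uses at most $T=O(\eta^{-2}L)$. These are among the first $K$, so none is misleading. By Proposition 2, the call returns a $\beta$-partial completion with $\beta=\frac\tau{100\nu}>\Delta$ and rank $n=O(\eta^{-2}L)$.

The initial bound gives $\|\mathbf M^\star\|_\infty\le2^J\tau$, so $\log(2\Gamma d)=O(L)$ in Proposition 3. Thus $\mathsf{Extend}$ uses $O(n^2L)=O(\eta^{-4}L^3)$ queries per row. For large $C_1$ these also fit within the budget, so none is misleading. The new error is at most $44\nu\beta\le\tau/2$, which completes the induction.

*Termination.* When the loop ends, either $\tau\le400\nu\Delta$, or $J$ iterations have run and
$$\tau\le\epsilon(b+\Delta)\le\epsilon(\|\mathbf M^\star\|_\infty+2\Delta).\tag{8}$$
Both cases give the stated error. Each of the $O(L)$ iterations takes $(m+d)\,\mathrm{poly}(r,\mu,L)$ time, and $m\ge d$ by Proposition 1. ∎

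**Remark 3.** Theorem 2 of [KLLST24] is phrased for $\Delta>0$ with no parameter $\epsilon$. To obtain that form, run Algorithm 3 without the cap $J$. By (8), this execution coincides with the one for $\epsilon=\Delta/(\|\mathbf M^\star\|_\infty+2\Delta)$, a value the algorithm need not know. The error is then at most $400\mu r\Delta$, and $L\le\log\big(\frac{2d}\delta(2+\|\mathbf M^\star\|_{\rm F}/\Delta)\big)$.
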